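\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Short Convergence Proof for GradESTC by Conditioning on the Compression Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GradESTC reduces uplink traffic in federated learning by projecting each client's gradients onto a slowly changing low-rank subspace. Its convergence theorem, due to Zheng, Zhang, Deng, Min and Cui, is derived from a separate theorem on the mean squared reconstruction error. We give a half-page proof that needs no such theorem. Once the basis is fixed, compression is linear and cannot increase the sampling noise. Only the conditional mean of the error remains, and the Cauchy--Schwarz inequality bounds it. The proof is self-contained and covers every learning rate. The original statement needs one correction: its variance term lacks a factor of the smoothness constant $L$, and we show that it is false without this factor. We prove the corrected inequality with every constant at least halved. We also recover the uncorrected inequality whenever $L\le4$, and the original rate corollary, unchanged, for every $L$. One further estimate covers bases that are refreshed from the current gradients, provided that the reconstruction error is bounded.
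\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{I}{n} federated learning (FL), clients train on their own data and periodically send updates to a server~\cite{mcmahan}. Since these uploads are expensive, they are often compressed. GradESTC~\cite{zheng} does this with one low-rank basis per client and layer, most of which is reused from one round to the next. The resulting updates are biased, so a convergence analysis has to account for compression as well as sampling noise and the drift of the local models.

The main theorem of Zheng et al.~\cite[Theorem~2]{zheng} concerns $N$ clients that take $I$ local steps per round with learning rate $\eta$. In the notation of Table~\ref{tab:notation}, let
\begin{align*}
S_T&=\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x^{t-1})\|^2,\qquad
\Delta=f(\bar x^0)-f^*,\\
B&=\frac{(1-\delta^2)\rho^2+(N-1)\tau}{N}.
\end{align*}
The theorem asserts that
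\begin{align}\label{eq:printed}
S_T\le\frac{4\Delta}{\eta T}+\frac{4\eta\sigma^2}{N}
+16L^2\eta^2I^2\rho^2+4(1+L\eta)B.
\end{align}
Its proof first bounds the mean square of the average reconstruction error by $B$~\cite[Theorem~1]{zheng} and establishes a drift lemma. It then separates the error from the gradient twice, once in the linear term of the smoothness inequality and once in the quadratic term. Along the way it requires $\eta\le1/(2L)$.

Two steps of that argument are invalid, so a new proof cannot simply shorten it. First, a term $\eta\sigma^2/N$ turns into $\eta^2\sigma^2/N$ when the one-step inequality is rearranged. In fact \eqref{eq:printed} is false in general, and its second term should be $4L\eta\sigma^2/N$. Second, the bound on the reconstruction error does not follow from the stated assumptions. Section~\ref{sec:examples} gives a counterexample for each point.

Both difficulties disappear if the \emph{compressed} gradient is split into its conditional mean and its noise. The contributions of this paper are the following:
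\begin{itemize}
\item We prove the corrected theorem directly from the four assumptions of~\cite{zheng}, with smaller constants and for all $\eta>0$ (Theorem~\ref{thm:main}). The proof consists of one completed square and three short estimates.
\item The wording in~\cite{zheng} also allows the reconstruction error bound to be taken as a hypothesis. One more estimate covers this reading, even when the basis depends on the gradients being compressed (Theorem~\ref{thm:general}).
\item We determine, up to an absolute constant, the range of parameters in which \eqref{eq:printed} holds as printed. We also show that the rate corollary of~\cite{zheng} needs no correction (Corollary~\ref{cor:main} and Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}
We review the analyses closest to ours and indicate what is borrowed from them.

\paragraph{Local SGD}
The analysis in~\cite{zheng} is modeled on that of Yu, Yang and Zhu~\cite{yu}. For uncompressed updates and $\eta\le1/L$, they prove
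$S_T\le2\Delta/(\eta T)+L\eta\sigma^2/N+4L^2\eta^2I^2\rho^2$, with the factor $L$ in the variance term. Our drift estimate is their Lemma~1, which has a precursor in Stich~\cite{stich}. We reprove it by the triangle inequality. Telescoping the smoothness inequality is the usual method for non-convex stochastic gradient descent (SGD)~\cite{ghadimi}.

\paragraph{Biased Gradients}
Ajalloeian and Stich~\cite[Section~4]{ajalloeian} analyze SGD when each step is the sum of the gradient, a bias and centered noise. We adopt this viewpoint, and our completed square is the standard descent calculation found there and in~\cite{yu}. Their bias is a function of the current iterate and obeys a pointwise bound. Here it depends on the history and is controlled only on average. Li and Li~\cite{li} treat FL with biased compressors under a pointwise contraction condition and an additional assumption on the averaged compression error.

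\paragraph{Low-Rank Projection}
Azam et al.~\cite{azam} project each update onto an earlier one and enforce a threshold on the error in every round. Edin et al.~\cite{edin} classify many related schemes by the correlations they exploit. The fact that a projection chosen in advance commutes with conditional expectation is routine in subspace optimization; see, for example,~\cite{lou}.

We know of no proof of the GradESTC bound other than the one in~\cite{zheng}. What we add to the standard tools above is the estimate \eqref{eq:bias}. It shows that the correlation assumption of~\cite{zheng}, although too weak for the claimed bound on the error, gives exactly that bound for the error's conditional mean.

\section{Our Approach}\label{sec:approach}

\begin{table}[t]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$N,\ I,\ T$ & Clients, steps per round, total steps\\
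$\eta,\ L$ & Learning rate, smoothness constant\\
$x_i^t,\ \bar x^t$ & Local and global models\\
$g_i^t,\ \hat g_i^t$ & Sampled and reconstructed gradients\\
$e_i^t,\ \bar e^t$ & Error $g_i^t-\hat g_i^t$ and its average over clients\\
$\sigma^2,\ \rho^2$ & Bounds on the variance and second moment\\
$\nu$ & $\min(\sigma,\rho)$\\
$\delta,\ \tau$ & Subspace concentration, error correlation\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Iteration}
The steps $t=1,2,\ldots$ are grouped into rounds of length $I$. All clients start from a fixed point $\bar x^0$. At step $t$, client $i$ samples a gradient $g_i^t$ at $x_i^{t-1}$, and
\begin{align}
\bar x^t&=\bar x^{t-1}-\frac{\eta}{N}\sum_{i=1}^N\hat g_i^t,\label{eq:global}\\
x_i^t&=\begin{cases}
\bar x^t,&\text{if $I$ divides $t$},\\
x_i^{t-1}-\eta g_i^t,&\text{otherwise}.
\end{cases}\label{eq:local}
\end{align}
Recursion \eqref{eq:global} is the one analyzed in the appendix of~\cite{zheng}. The server computes $\bar x^t$ only at the end of a round.

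\subsection{Conditioning on the Basis}
GradESTC reshapes a gradient into a matrix $G$ and reconstructs it as $MM^\top G$, where $M$ has $k$ orthonormal columns. Hence $\hat g_i^t=P_i^tg_i^t$ for an orthogonal projection $P_i^t$. This remains true with several layers, some of them uncompressed.

In the analysis of~\cite{zheng}, $M$ consists of the top $k$ left singular vectors of the client's gradient matrix summed over the previous round.\footnote{We take this sum over the $I$ steps of that round. The printed limits in~\cite{zheng} make consecutive rounds overlap in one step, which we read as an indexing slip. Theorem~\ref{thm:general} does not depend on this reading.} Thus $P_i^t$ is known before $g_i^t$ is sampled. Let $\E_t$ denote expectation conditional on everything that precedes the sampling at step $t$. Then
\begin{align}\label{eq:split}
\hat g_i^t=\big(\E_tg_i^t-\E_te_i^t\big)+P_i^t\big(g_i^t-\E_tg_i^t\big).
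\end{align}
The last term is centered and no longer than the uncompressed noise. Compression therefore costs only the bias $\E_te_i^t$, and the second moment of $e_i^t$ never has to be estimated.

\section{Convergence Analysis}\label{sec:analysis}

The objective is $f=\frac1N\sum_{i=1}^Nf_i$, which is bounded below by $f^*$ and need not be convex.

\paragraph{Notation and Assumptions}
Conditionally on the past, the samples $g_1^t,\ldots,g_N^t$ are independent and satisfy $\E_tg_i^t=\nabla f_i(x_i^{t-1})$. We use the assumptions of~\cite{zheng}, for all $i$ and $t$.

\noindent\textbf{Assumption 1.} (Smoothness) \textit{$\nabla f_i$ is $L$-Lipschitz.}

\noindent\textbf{Assumption 2.} (Variance) \textit{At every point $x$, the sampled gradient satisfies $\E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.}

\noindent\textbf{Assumption 3.} (Second Moment) \textit{At every point $x$, $\E\|g_i(x)\|^2\le\rho^2$.}

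\noindent\textbf{Assumption 4.} (Correlation) \textit{$\hat g_i^t=P_i^tg_i^t$ for an orthogonal projection $P_i^t$ determined before step $t$, and $\chi_i^t=\|\hat g_i^t\|/\|g_i^t\|$ satisfies $\E[(\chi_i^t)^2]\ge\delta^2$.}

We put $\chi_i^t=1$ if $g_i^t=0$. Assumption~4 is slightly more general than its original, since any rule for choosing the projection from the past is allowed. As in~\cite{zheng}, $\tau\ge0$ bounds $\E\langle e_i^t,e_j^t\rangle$ for all $i\ne j$ and all $t$. We write $\nu=\min(\sigma,\rho)$. A variance is at most the corresponding second moment, so each sample has conditional variance at most $\nu^2$.

\paragraph{Main Results}
The first theorem is the corrected form of \eqref{eq:printed}, with smaller constants.

\begin{theorem}\label{thm:main}
Under Assumptions 1--4, for all $\eta>0$ and $T\ge1$,
\[
S_T\le\frac{2\Delta}{\eta T}+\frac{L\eta\nu^2}{N}+8L^2\eta^2I^2\rho^2+2B.
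\]
\end{theorem}

The second theorem replaces Assumption~4 by the conclusion of \cite[Theorem~1]{zheng}. Its condition $\|\hat g_i^t\|\le\|g_i^t\|$ follows from the relation $\langle e_i^t,\hat g_i^t\rangle=0$ used there.

\begin{theorem}\label{thm:general}
Let Assumptions 1--3 hold. Let the $\hat g_i^t$ be any reconstructions, each determined by the end of its round, such that $\|\hat g_i^t\|\le\|g_i^t\|$ and $\E\|\bar e^t\|^2\le B$ for all $i$ and $t$. Then, for all $\eta>0$ and $T\ge1$,
\[
S_T\le\frac{2\Delta}{\eta T}+\frac{L\eta\nu^2}{N}+9L^2\eta^2I^2\rho^2+3B.
\]
\end{theorem}

The statements of~\cite{zheng} follow from either theorem. Put
\[
\kappa=\frac1L+NI^2L\eta.
\]

\begin{corollary}\label{cor:main}
Assume the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:general}.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:printed} holds with $4L\eta\sigma^2/N$ as its second term.
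\item[(b)] It holds as printed if $\kappa\ge1/4$, and in particular if $L\le4$.
\item[(c)] If $\eta=\sqrt N/(L\sqrt T)$ and $I\le T^{1/4}/N^{3/4}$, then
\[
S_T\le\frac{2L\Delta+10\rho^2}{\sqrt{NT}}+3B.
\]
\end{itemize}
\end{corollary}

All three results are proved in the Appendix.

\paragraph{Discussion}
The right-hand side of \cite[Corollary~1]{zheng} is at least $(4L\Delta+16\rho^2)/\sqrt{NT}+4B$. Part (c) therefore proves that corollary as printed, for every $L$.

Part (a) does not come from merely undoing the slip in~\cite{zheng}. Doing so leaves the variance term $4\sigma^2/N$, which does not vanish as $\eta\to0$. In the range $\eta\le1/(2L)$ used there, (a) implies that weaker bound as well.

Part (b) cannot be extended to all parameters, since \eqref{eq:printed} has a counterexample whenever $\kappa\le1/64$. We do not determine the exact boundary between $1/64$ and $1/4$.

The implemented compressor \cite[Algorithm~1]{zheng} refreshes its basis from the update that it is about to send. By linearity, this amounts to applying the refreshed projection to each gradient of the round. Theorem~\ref{thm:general} covers this case, with the error bound as a hypothesis.

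\section{Counterexamples}\label{sec:examples}
This section justifies our two departures from~\cite{zheng}. Neither example is used in the proofs.

\subsection{The Variance Term Needs the Factor $L$}
Work in dimension one with $k=1$. Compression is then exact, so $\delta=1$ and $\tau=B=0$. Let every $f_i$ be the Huber function $f$ given by
\[
f(0)=0,\qquad f'(x)=\max\{-1,\min\{Lx,1\}\}.
\]
Sample gradients by adding independent uniform signs $\varepsilon_i^t=\pm1$ to $f'$. The hypotheses of both theorems hold with $\sigma^2=1$ and $\rho^2=2$. Start at $\bar x^0=0$, so that $\Delta=0$, and suppose that $h=L\eta<1$.

If $|Lx|\le1$, a local step maps $Lx$ to $(1-h)Lx\mp h$, which again lies in $[-1,1]$. Averaging also preserves this interval. Hence all models stay where $f'$ is linear, and $z_t=f'(\bar x^t)$ satisfies
\[
z_t=(1-h)z_{t-1}-\frac hN\sum_{i=1}^N\varepsilon_i^t.
\]
Thus $\E z_t^2=(1-h)^2\E z_{t-1}^2+h^2/N$, and
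\[
\lim_{T\to\infty}S_T=\frac{h}{(2-h)N}>\frac{h}{2N}.
\]
The right-hand side of \eqref{eq:printed} equals $\frac hN\big(\frac4L+32NI^2h\big)$. So \eqref{eq:printed} fails for all large $T$ whenever
\[
\frac4L+32NI^2L\eta\le\frac12.
\]
This includes every choice with $\kappa\le1/64$, and every $L>8$ once $\eta$ is small enough. A concrete instance is $N=I=1$, $L=16$, $\eta=2^{-11}$. Letting $h\to0$ also shows that the variance term of Theorem~\ref{thm:main} is optimal within a factor of two.

\subsection{Assumption 4 Does Not Give the Error Bound}
It is claimed in \cite[Theorem~1]{zheng} that $\E\|e_i^t\|^2\le(1-\delta^2)\rho^2$. This can fail when large gradients are the poorly aligned ones.

Take $N=I=k=1$ and $f=0$ on $\mathbb R^2$, with gradients viewed as $2\times1$ matrices. Let the samples be independent and symmetric, equal to $\pm(1,0)^\top$ with total probability $3/4$ and to $\pm(0,3)^\top$ otherwise. Then $\sigma^2=\rho^2=3$. Project onto the first axis in the first round, and afterwards onto the axis of the previous sample, as the singular vector rule prescribes.

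We have $\E[(\chi_1^t)^2]=3/4$ for $t=1$ and $(3/4)^2+(1/4)^2=5/8$ for $t\ge2$. Assumption~4 therefore holds with $\delta^2=5/8$. However, for $t\ge2$,
\[
\E\|e_1^t\|^2=\frac34\cdot\frac14\,(1+9)=\frac{15}{8}>\frac98=(1-\delta^2)\rho^2.
\]

\section{Conclusion}
Conditioning on the basis turns GradESTC into an SGD iteration whose noise is no larger than before compression and whose bias is controlled by the Cauchy--Schwarz inequality. This proves its convergence theorem, with the necessary factor $L$ restored, without a theorem on the reconstruction error or a restriction on the learning rate. For a basis refreshed from the current update, a bound on the error remains a hypothesis. Deriving that bound from the replacement rule is a natural next step.

\appendix[Proof of Theorems]

Write $h=L\eta$ and $\rms{Z}=(\E\|Z\|^2)^{1/2}$, which is a norm on random vectors. By Jensen's inequality and Assumption~3, $\|\nabla f\|\le\rho$ everywhere. Hence $S_T\le\rho^2$, and both theorems are trivial if $h>1$. We assume $h\le1$ in their proofs.

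\subsection{Proof of Theorem~\ref{thm:main}}
\textit{Theorem 1:} Under Assumptions 1--4,
\[
S_T\le\frac{2\Delta}{\eta T}+\frac{h\nu^2}{N}+8h^2I^2\rho^2+2B.
\]

\begin{IEEEproof}
Fix $t$ and put
\[
u=\nabla f(\bar x^{t-1}),\quad
w=\frac1N\sum_i\nabla f_i(x_i^{t-1}),\quad
b_i=\E_te_i^t.
\]
By \eqref{eq:global} and \eqref{eq:split}, $\bar x^t=\bar x^{t-1}-\eta(v+\xi)$, where
\[
v=w-\frac1N\sum_ib_i,\qquad
\xi=\frac1N\sum_iP_i^t(g_i^t-\E_tg_i^t).
\]
Smoothness of $f$ and $h\|v\|^2\le\|v\|^2$ give
\begin{align}
&\frac2\eta\big(f(\bar x^t)-f(\bar x^{t-1})\big)
\le-2\langle u,v+\xi\rangle+h\|v+\xi\|^2\nonumber\\
&\quad\le\|u-v\|^2-\|u\|^2+h\|\xi\|^2+2\langle hv-u,\xi\rangle.\label{eq:descent}
\end{align}
The last term has mean zero, because $u$ and $v$ are determined by the past and $\E_t\xi=0$.

\emph{Noise.} The summands of $\xi$ are conditionally independent and centered, and projections do not increase norms. Hence
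\begin{align}\label{eq:noise}
\E\|\xi\|^2\le\nu^2/N.
\end{align}

\emph{Drift.} Both $\bar x^{t-1}$ and $x_i^{t-1}$ are reached from the starting point of the round in fewer than $I$ steps, each of rms norm at most $\eta\rho$. Hence
\begin{align}\label{eq:drift}
\rms{u-w}\le\frac LN\sum_i\rms{\bar x^{t-1}-x_i^{t-1}}\le2hI\rho.
\end{align}

\emph{Bias.} Since $\|e_i^t\|=\|g_i^t\|\sqrt{1-(\chi_i^t)^2}$, the conditional Cauchy--Schwarz inequality gives
\begin{align}\label{eq:bias}
\|b_i\|^2\le\big(\E_t\|e_i^t\|\big)^2\le\rho^2\,\E_t\big[1-(\chi_i^t)^2\big].
\end{align}
Thus $\E\|b_i\|^2\le(1-\delta^2)\rho^2$. For $i\ne j$, conditional independence gives $\E\langle b_i,b_j\rangle=\E\langle e_i^t,e_j^t\rangle\le\tau$. Expanding the square of $w-v=\frac1N\sum_ib_i$ yields $\E\|w-v\|^2\le B$.

Combining this with \eqref{eq:drift}, we obtain
\begin{align}\label{eq:total}
\E\|u-v\|^2\le\big(2hI\rho+\sqrt B\big)^2\le8h^2I^2\rho^2+2B.
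\end{align}
Take expectations in \eqref{eq:descent}, insert \eqref{eq:noise} and \eqref{eq:total}, and average over $t=1,\ldots,T$. The left-hand side telescopes to at least $-2\Delta/(\eta T)$, and the average of $\E\|u\|^2$ is $S_T$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:general}}
\textit{Theorem 2:} Under Assumptions 1--3, if each reconstruction is determined by the end of its round, $\|\hat g_i^t\|\le\|g_i^t\|$ and $\E\|\bar e^t\|^2\le B$, then
\[
S_T\le\frac{2\Delta}{\eta T}+\frac{h\nu^2}{N}+9h^2I^2\rho^2+3B.
\]

\begin{IEEEproof}
Keep $u$ and $w$, and now take $v=w-\bar e^t$ and $\xi=\frac1N\sum_ig_i^t-w$. Then \eqref{eq:descent}, \eqref{eq:noise}, \eqref{eq:drift} and \eqref{eq:total} hold as before, with $\E\|w-v\|^2\le B$ by hypothesis. The only change is that the last term of \eqref{eq:descent} need not have mean zero.

The point $y=\frac1N\sum_ix_i^{t-1}$ is determined by the past, so $\E\langle hw-\nabla f(y),\xi\rangle=0$. By \eqref{eq:global} and \eqref{eq:local}, $\bar x^{t-1}-y$ is the sum of $\eta\bar e^s$ over the at most $I-1$ earlier steps $s$ of the round. Hence $\rms{\nabla f(y)-u}\le h(I-1)\sqrt B$. Since $\rms{\xi}\le\rho$,
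\begin{align*}
2\E\langle hv-u,\xi\rangle
&=2\E\langle\nabla f(y)-u-h\bar e^t,\xi\rangle\\
&\le2hI\rho\sqrt B\le h^2I^2\rho^2+B.
\end{align*}
Averaging \eqref{eq:descent} over $t$ gives the bound of Theorem~\ref{thm:main} increased by this amount.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{IEEEproof}
The bound of Theorem~\ref{thm:general} holds in both cases, for every $h>0$, and (a) is immediate. If $4\kappa\ge1$, then
\[
\frac{h\nu^2}{N}\le\frac{4\kappa h\nu^2}{N}
\le\frac{4\eta\sigma^2}{N}+4h^2I^2\rho^2,
\]
which gives (b) because $9+4\le16$. For (c), substitute $1/(\eta T)=L/\sqrt{NT}$, $h/N=1/\sqrt{NT}$, $h^2I^2\le1/\sqrt{NT}$ and $\nu\le\rho$.
\end{IEEEproof}

\end{document}
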